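# An exact Kullback–Leibler oracle inequality for joint rank and variable selection in mixture regression with more responses than observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalized maximum likelihood selection of clusters, predictors and ranks in a finite mixture of multivariate Gaussian regressions. The oracle inequality known for this problem controls a bounded divergence. It therefore becomes empty once the number q of responses reaches the order of the sample size n. We prove an oracle inequality for the Kullback–Leibler divergence itself, with leading constant one and a remainder linear in q up to logarithms. It holds in deviation, for any data-dependent family of supports, and under a fourth moment condition on the truth. It remains informative when q is much larger than n. Lower bounds show that both terms of the remainder are needed.

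## 1. Introduction

In a finite mixture of multivariate regressions, an observation from cluster k satisfies

$$Y=\beta_kX+E,\qquad E\sim N_q(0,\Sigma_k),$$

where $X\in\mathbb R^p$ and $Y\in\mathbb R^q$. When p and q are large, one looks for matrices $\beta_k$ with a small set J of active columns and a small rank r. For a single cluster, Bunea, She and Wegkamp [3] showed that selecting both gives a prediction error of order $r(|J|+q)/n$, up to a logarithm. The error per response is then small even if $q\gg n$.

Devijver [8, Theorem 3.1] treated mixtures with unknown diagonal covariances. With the normalization of the published version, her penalized likelihood estimator satisfies

$$\mathbb E\,JKL(s_0,\hat s)\le C\,\mathbb E\inf_m\Big\{\inf_{t\in S_m}KL(s_0,t)+\mathrm{pen}(m)\Big\}+C\frac{1\vee\tau}n.\tag{1}$$

Here $s_0$ is the true conditional density, and the infimum runs over a collection built by the Lasso. Each model is assumed to contain a near-optimal $\bar s\ge e^{-\tau}s_0$. The proof rests on the work of Cohen and Le Pennec [6], and the approach has since been extended to mixtures of experts [14, 15].

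The Jensen–Kullback–Leibler divergence JKL is bounded, whereas the penalty is at least of order $q/n$. So (1) gives no information when q is large compared with n. Moreover, its two sides involve different losses, so it does not bound the excess risk when the model is wrong.

Several exact Kullback–Leibler inequalities, meaning inequalities with leading constant one, are known.

- Rakhlin, Panchenko and Mukherjee [16] obtain the rate $n^{-1/2}$ for mixtures of densities bounded above and below.
- Dalalyan and Sebbar [7] obtain fast rates for a finite dictionary of such densities, under a compatibility condition.
- Progressive mixtures [4, 20] have fast rates in expectation. They average over all models and select no cluster, variable or rank.
- For Audibert's star algorithm [2], Vijaykumar [18] bounds the excess risk by the range of the loss times the entropy, divided by n. Both are at least of order q here. The resulting bound $q^2/n$ is no better than the trivial bound of order q when $q\ge n$.

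In this paper, we prove an exact Kullback–Leibler inequality for the penalized likelihood estimator, with a remainder of order $q/n$ up to logarithms. To our knowledge, it is the first bound for this selection problem that is informative when $q\gg n$.

The proof compares the estimator with two kinds of competitors. The first is its average with the oracle. This idea, and the symmetrization that goes with it, come from the analysis of the star algorithm [2, 10, 12, 18]. The second adds one component to the estimator, as in Lindsay's study of mixture likelihoods [13]. We take for this component the geometric mean of a fitted component and an oracle component. This creates a margin that absorbs the error of a random projection, a tool used for classifiers by Arriaga and Vempala [1]. Values of the loss of size γ then cost an entropy of order $q/\gamma$ instead of q.

Section 2 describes the models and Section 3 states the oracle inequality. Section 4 gives lower bounds. The proofs are in Section 5.

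## 2. The model and the model collection

### 2.1. Linear model

Let $\mathcal X\subset\mathbb R^p$ be the set of possible covariates, and fix $0<a\le A$ and $B>0$. A *component* is the conditional density $\Phi(y|x)$ of $N_q(\beta x,\Sigma)$. It is *admissible* if Σ is diagonal with entries in $[a,A]$ and

$$\|\Sigma^{-1/2}\beta x\|\le B\quad\text{for all }x\in\mathcal X.$$

This bounds the signal-to-noise ratio, in the scale-free parametrization of [17]. The number B may grow with q.

A *type* is a list $\nu=(J_1,\dots,J_r)$, with $r\ge0$, of nonempty subsets of $\{1,\dots,p\}$. A component has type ν if

$$\beta=\sum_{i=1}^ru_iv_i^t,\qquad u_i\in\mathbb R^q,\quad \mathrm{supp}(v_i)\subset J_i.$$

When all the $J_i$ equal J, these are exactly the matrices of rank at most r with active columns in J. As in [5], we allow each factor its own support.

### 2.2. Mixture model

We observe $n\ge3$ independent pairs $(X_i,Y_i)\in\mathcal X\times\mathbb R^q$. The $X_i$ may be random or deterministic. Given $X_i=x$, the response $Y_i$ has density $s_0(\cdot|x)$, which need not be a mixture.

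A *model* is a list of types $m=(\nu_1,\dots,\nu_K)$, with $\nu_k=(J_{k,1},\dots,J_{k,r_k})$. The set $S_m$ consists of the mixtures $\sum_k\pi_k\Phi_k$ with positive weights, where $\Phi_k$ is admissible and has type $\nu_k$. We put

$$K_m=K,\qquad R_m=\sum_k(1+r_k),\qquad V_m=\sum_{k,i}|J_{k,i}|,\qquad D_m=qR_m+V_m.$$

Thus $D_m$ counts the variances and the entries of the factors.

## 3. Oracle inequality

### 3.1. Framework and model collection

Let $\hat{\mathcal J}$ be any family of supports computed from the data, for instance along a Lasso path. Let $\hat{\mathcal M}$ be the set of all models whose supports belong to $\hat{\mathcal J}$.

The penalty involves an integer $K_0\ge1$, which is the largest number of clusters allowed to the oracle. It also involves two levels

$$L\ge q+B^2+\log n,\qquad \omega\ge B^2+\log n.\tag{2}$$

With $\mathcal Y_L=\{y:\|y\|_4^4\le L\}$, we require that

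$$\int_{\mathcal Y_L}e^{\langle u,y\rangle}s_0(y|x)\,dy\le e^{\omega}\quad\text{for all }x\in\mathcal X\text{ and }\|u\|\le B/\sqrt a.\tag{3}$$

On $\mathcal Y_L$ we have $\|y\|^2\le\sqrt{qL}\le L$. Hence (3) holds for **every** $s_0$ as soon as $\omega\ge B\sqrt{L/a}$.

Set $\lambda=\log(npL)$ and

$$H_m=K_0^2L\lambda^5\big(R_m+e^{K_m/K_0}\big)+\omega\lambda V_m,\qquad \mathrm{pen}(m)=\kappa\frac{H_m}n.\tag{4}$$

The exponential term is at most e when $K_m\le K_0$. It takes the place of a hard bound on the number of clusters, which Proposition 4.2 rules out.

The estimator $(\hat m,\hat s)$ minimizes, up to an error $1/n$, the criterion

$$-\frac1n\sum_{i=1}^n\log s(Y_i|X_i)+\mathrm{pen}(m),\qquad m\in\hat{\mathcal M},\ s\in S_m.$$

### 3.2. Notations

We write $P_ng=\frac1n\sum_ig(X_i,Y_i)$ and $Pg=\mathbb E P_ng$. A data-dependent function g is held fixed when P is applied. The loss is

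$$KL(s_0,s)=P\log(s_0/s).$$

The tail of the response enters through $T(y)=\|y\|_4^4\,\mathbf 1\{y\notin\mathcal Y_L\}$.

We denote by $S_m^\circ$ the set of mixtures in $S_m$ such that $\|\beta_kx\|_4^4\le L$ for all k and all $x\in\mathcal X$. It equals $S_m$ if $L\ge A^2B^4$.

Unless stated otherwise, constants $C,C_1,C_2$ depend only on a and A. The value of C may change from line to line.

### 3.3. Oracle inequality

**Theorem 3.1.** *There are constants $\kappa_0\ge4$ and C, depending only on a and A, with the following property. Assume (2) and (3), and let $\kappa\ge\kappa_0$. Then, almost surely,*

$$KL(s_0,\hat s)+\frac14\mathrm{pen}(\hat m)\le\inf_{m\in\hat{\mathcal M},\ K_m\le K_0}\Big\{\inf_{t\in S_m^\circ}KL(s_0,t)+2\,\mathrm{pen}(m)\Big\}+C\Delta,\tag{5}$$

*where*

$$\Delta=\frac{LW}n+PT+P_nT$$

*and $W\ge0$ is a random variable with $\mathbb P(W>u)\le e^{-u}$ for all $u\ge0$. In particular, $\mathbb E\Delta\le L/n+2PT$.*

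As an example, suppose that the coordinates of Y and of the oracle means are bounded by a constant, and that $q\ge\log n$. We can take $B^2$, L and ω of order q, and the tail terms vanish. For fixed $K_0$, the excess risk per response is then of order $(R_m+V_m)/n$, up to logarithms, whatever the ratio $q/n$.

The domination condition of [8] is not needed. When it holds, it allows a smaller ω.

**Lemma 3.2.** *Suppose that $s_0\le e^\tau\bar s$ for one mixture $\bar s$ of admissible components whose means satisfy $\|\bar\beta_kx\|_4^4\le M$ on $\mathcal X$. Then, for C large enough, (2) and (3) hold with*

$$L=C\big(q+B^2+M+(\tau+\log n)^2\big),\qquad\omega=C(B^2+\tau+\log n),$$

*and $PT\le CL/n^2$.*

We can now compare with (1). Let $\mathcal X=[0,1]^p$, and let $S^{\mathcal B}_{(K,J,\mathbf r)}$ be the bounded model of [8]. It has K clusters, active columns J, ranks $r_k$, singular values at most $A_\sigma$, and variances in $[a,A]$. Apart from the weights, its dimension is

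$$D_{(K,J,\mathbf r)}=\sum_k\{r_k(|J|+q-r_k)+q\}.$$

**Corollary 3.3.** *Suppose that all sets in $\hat{\mathcal J}$ have at most $j_0$ elements. Suppose also that $s_0\le e^\tau\bar s$ for one $\bar s$ in one bounded model with $|J|\le j_0$. Take $B^2=A_\sigma^2j_0/a$ and $\kappa=\kappa_0$, and take L and ω from Lemma 3.2 with $M=A_\sigma^4j_0^2$. Then*

$$\mathbb E\,KL(s_0,\hat s)\le\mathbb E\inf_{K\le K_0,\,J\in\hat{\mathcal J},\,\mathbf r}\bigg\{\inf_{t\in S^{\mathcal B}_{(K,J,\mathbf r)}}KL(s_0,t)+C'K_0^2\lambda^5\Big(1+\frac{(j_0+\tau+\log n)^2}q\Big)\frac{D_{(K,J,\mathbf r)}}n\bigg\},$$

*where $C'$ depends only on a, A and $A_\sigma$.*

So for $q\ge(j_0+\tau+\log n)^2$ and fixed $K_0$, the remainder has the same order as in (1), up to logarithms. The loss JKL is replaced by the larger, unbounded loss KL, and the leading constant is one.

Because the loss is unbounded, it also controls the parameters. The next statement is a mixture analogue of the prediction bound of [3]. It needs no separation of the clusters and no lower bound on their weights.

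**Corollary 3.4.** *In Theorem 3.1, suppose that $q\ge n$ and that $s_0\in S_m^\circ$, with $K_m\le K_0$ and parameters $(\pi_k,\beta_k,\Sigma_k)$. On the event $m\in\hat{\mathcal M}$,*

$$\sum_k\pi_k\,P\min_l\Big\{\|(\hat\beta_l-\beta_k)x\|^2+\|\hat\Sigma_l-\Sigma_k\|_F^2\Big\}\le C\big(\mathrm{pen}(m)+\Delta\big).$$

These gains have a cost. Our collection is larger than that of [8]. The penalty has more logarithms and a factor $K_0^2$, and we do not claim that these are optimal. As in [8], the result concerns a global minimizer of the criterion.

## 4. Lower bounds

In this section $a=A=1$. Suppose that $s_0$ is a single admissible regression of rank $r\ge1$ on J, with $\|\beta x\|_4^4\le q$. Suppose also that $\log n\le B^2\le q$ and $\log^2n\le q$. Theorem 3.1 and Lemma 3.2 give the remainder

$$\frac{rq+B^2r|J|}n,$$

up to logarithms. We show that neither term can be dropped.

**Proposition 4.1.**

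*(i) Let $r\le p\wedge q$ divide n, and let $B^2\ge rq/n$. There is a design for which every estimator $\tilde s$ satisfies*

$$\sup\mathbb E\,KL(s_0,\tilde s)\ge c\,\frac{rq}n.$$

*The supremum is over admissible regressions on the first r predictors, and $c>0$ is absolute.*

*(ii) Let $p\le n$ and $B\ge4K_1$. There is a design for which every estimator $\tilde s$ that is a mixture of at most $K_1$ admissible components satisfies*

$$\sup\mathbb E\,KL(s_0,\tilde s)\ge\frac{B^2p}{128K_1^2\,n}.$$

*The supremum is over admissible regressions of rank one with $\|\beta x\|_4^4\le B^4/q$.*

Our estimator has at most $K_0\log(2n)$ components when all the $Y_i$ lie in $\mathcal Y_L$ (see Section 5.2). Part (ii) shows that such parsimonious estimators must pay the factor $B^2$ per variable, up to logarithms. We do not know whether the factor r in the second term is needed.

The next result explains why the estimator is allowed more clusters than the oracle. It follows the classical argument for nonconvex classes [11].

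**Proposition 4.2.** *Let $\mathcal X=\{1\}$, $q=2$, $B=1$ and $K_0\ge2$. Let $\mathcal S$ be the set of mixtures of at most $K_0$ admissible components. There are constants $c,\tau>0$, independent of n, such that every estimator $\tilde s$ with values in $\mathcal S$ satisfies*

$$\mathbb E\,KL(s_0,\tilde s)-\inf_{t\in\mathcal S}KL(s_0,t)\ge c/\sqrt n$$

*for some $s_0$ such that $s_0\le e^\tau t$ for all $t\in\mathcal S$.*

## 5. Appendices

Theorem 3.1 follows from a uniform deviation inequality, stated in Section 5.1, and from the optimality of $\hat s$, used in Section 5.2. The deviation inequality is proved in Sections 5.3 and 5.4.

### 5.1. A general deviation inequality

Every admissible component, and hence every mixture s of such components, satisfies

$$0\le\log\frac{(2\pi a)^{-q/2}}{s(y|x)}\le\frac q2\log\frac Aa+\frac{\|y\|^2}a+B^2.$$

So any two such mixtures satisfy

$$|\log(t/s)|\le C_1\big(L\vee\|y\|_4^4\big).\tag{6}$$

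We may assume that $PT<\infty$. Then $KL(s_0,t)$ is finite for all t or for none, and we may assume that it is finite. For each model m with $K_m\le K_0$, fix a **deterministic** $t_m\in S_m^\circ$ that minimizes $KL(s_0,\cdot)$ over $S_m^\circ$ up to $1/n$.

We write $\Theta=\Sigma^{-1}$, and $\theta\in\mathbb R^q$ for its diagonal.

**Lemma 5.1.** *Let Φ and Φ′ be admissible components of types ν and ν′, with means $\mu=\beta x$ and $\mu'=\beta'x$. Put*

$$b(x)=-\log\int\sqrt{\Phi\Phi'}\,dy.$$

*Then the geometric mean $e^{b}\sqrt{\Phi\Phi'}$ is an admissible component whose type is the concatenation of ν and ν′. Moreover,*

$$b\ge\frac{\|\mu-\mu'\|^2}{8A}+\frac{\|\Sigma-\Sigma'\|_F^2}{16A^2}.\tag{7}$$

*Proof.* The geometric mean is Gaussian with precision matrix $(\Theta+\Theta')/2$ and regression matrix $(\Theta+\Theta')^{-1}(\Theta\beta+\Theta'\beta')$. This gives the type and the bounds on the variances. By the Cauchy–Schwarz inequality, its squared signal-to-noise ratio is

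$$\sum_z\frac{(\theta_z\mu_z+\theta'_z\mu'_z)^2}{2(\theta_z+\theta'_z)}\le\frac12\sum_z\big(\theta_z\mu_z^2+\theta'_z\mu_z'^2\big)\le B^2.$$

If $\sigma_z$ and $\sigma_z'$ denote the variances, a Gaussian integration gives

$$b=\sum_z\bigg[\frac{(\mu_z-\mu_z')^2}{4(\sigma_z+\sigma_z')}-\frac14\log\Big(1-\frac{(\sigma_z-\sigma'_z)^2}{(\sigma_z+\sigma'_z)^2}\Big)\bigg],$$

which implies (7). ∎

We fix

$$\delta=10^{-3},\qquad\bar K=K_0\lambda,\qquad\epsilon=\delta/\bar K,\qquad\chi(u)=u^2\wedge|u|.$$

Let $P^\circ$ and $P_n^\circ$ be the restrictions of P and $P_n$ to $\{y\in\mathcal Y_L\}$, without renormalization. A pair of models $(m,m')$ is *regular* if

$$K_m\le K_0,\qquad K_{m'}\le\bar K,\qquad R_m+R_{m'}\le n.$$

For $t_m=\sum_k\pi'_k\Phi'_k$ and $s=\sum_l\pi_l\Phi_l\in S_{m'}$, let $\Phi_{lk}=e^{b_{lk}}\sqrt{\Phi_l\Phi_k'}$ be the geometric means. Put

$$f=\log\frac{t_m}s,\qquad\Gamma=\sum_{l,k}\Big(\log\frac{\Phi_{lk}}{ns}\Big)_+.$$

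**Proposition 5.2.** *There is a random variable $W\ge0$, with $\mathbb P(W>u)\le e^{-u}$, such that for all regular pairs $(m,m')$ and all $s\in S_{m'}$,*

$$P^\circ f\le P_n^\circ\big[f+14\delta\chi(f)+4\epsilon\Gamma\big]+\frac Cn\big(H_m+H_{m'}+LW\big).$$

### 5.2. Proof of Theorem 3.1

Let $m\in\hat{\mathcal M}$ with $K=K_m\le K_0$. Take $m'=\hat m$ and $s=\hat s$, and write $\hat K=K_{\hat m}$.

**Step 1: the arithmetic mean.** Comparing $\hat s$ with $t_m$ gives

$$P_nf+\mathrm{pen}(\hat m)\le\mathrm{pen}(m)+1/n.$$

The mixture $(\hat s+t_m)/2$ belongs to the concatenation of $\hat m$ and m, which lies in $\hat{\mathcal M}$. Since $e^{K/K_0}\le3$, the penalty of this model is at most $3\,\mathrm{pen}(\hat m)+\mathrm{pen}(m)$. Also $\log\frac{1+e^f}2=\frac f2+\log\cosh\frac f2$. Therefore

$$P_n\big[f/2+\log\cosh(f/2)\big]\le2\,\mathrm{pen}(\hat m)+\mathrm{pen}(m)+1/n.$$

From $\tanh u\ge u/(1+u)$ for $u\ge0$, we get

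$$\log\cosh(f/2)\ge\frac{f^2}{8+4|f|}\ge\frac{\chi(f)}{12}.$$

Adding 0.9 times the first comparison to 0.2 times the second yields

$$P_n\big[f+\chi(f)/60\big]+\tfrac12\mathrm{pen}(\hat m)\le1.1\big(\mathrm{pen}(m)+1/n\big).\tag{8}$$

**Step 2: the geometric means.** Suppose that $(m,\hat m)$ is regular. By Lemma 5.1, the mixture $(1-\frac1n)\hat s+\frac1n\Phi_{lk}$ belongs to a model $m_{lk}\in\hat{\mathcal M}$. This model is $\hat m$ with one more type, the concatenation of $\hat\nu_l$ and $\nu_k$.

The logarithm of the ratio of this mixture to $\hat s$ is at least $\big(\log\frac{\Phi_{lk}}{n\hat s}\big)_+-\frac2n$. Hence

$$P_n\Big(\log\frac{\Phi_{lk}}{n\hat s}\Big)_+\le\mathrm{pen}(m_{lk})-\mathrm{pen}(\hat m)+\frac3n.$$

We sum over l and k. The additive terms of (4) contribute at most $KH_{\hat m}+\hat KH_m$ to $\sum_{l,k}(H_{m_{lk}}-H_{\hat m})$. The exponential term contributes at most $K\hat K(e^{1/K_0}-1)H_{\hat m}\le2\hat KH_{\hat m}$. Finally, $3K\hat K\le3\bar KH_m$. Thus

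$$P_n\Gamma\le6\bar K\big(\mathrm{pen}(\hat m)+\mathrm{pen}(m)\big).\tag{9}$$

**Step 3: conclusion.** If $(m,\hat m)$ is regular, we use Proposition 5.2, inequality (9) and $14\delta\le1/60$. If it is not regular, then $H_m+H_{\hat m}\ge nL$, and (6) gives

$$P^\circ f-P_n^\circ f\le2C_1(H_m+H_{\hat m})/n.$$

Outside $\mathcal Y_L$ we have $|f|\le C_1T$. So in both cases

$$Pf\le P_n\big[f+\chi(f)/60\big]+\Big(24\delta+\frac C\kappa\Big)\big(\mathrm{pen}(\hat m)+\mathrm{pen}(m)\big)+C\Delta.$$

Choose $\kappa_0\ge4\vee(C_1+1)$ such that $24\delta+C/\kappa_0\le1/4$. By (8),

$$Pf+\tfrac14\mathrm{pen}(\hat m)\le1.35\,\mathrm{pen}(m)+1.1/n+C\Delta.$$

Since $Pf=KL(s_0,\hat s)-KL(s_0,t_m)$ and $\mathrm{pen}(m)\ge4/n$, this proves (5). ∎

If all the $Y_i$ lie in $\mathcal Y_L$, compare $\hat s$ with a single component with $\beta=0$. By (6), this gives $e^{\hat K/K_0}\le e+n$. So $\hat K\le K_0\log(2n)$, as claimed in Section 4.

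### 5.3. Weights and entropy

Put $x_m=2K_m+V_m\log(4p)$. The sum of $(4p)^{-|J|}$ over nonempty sets J is at most 1/3. The corresponding sum over types is therefore at most 3/2. Hence

$$\sum_me^{-x_m}\le\sum_{K\ge1}\big(\tfrac32e^{-2}\big)^K\le1,\qquad x_m\le2R_m+3\lambda V_m.\tag{10}$$

We use Warren's bound [19], in the form of [9, Corollary 2.1]: *if $M\ge d$, then M real polynomials of degree at most k in d variables realize at most $(8ekM/d)^d$ sign vectors in $\{-1,0,1\}^M$.* For degree at most 5, the number of sign vectors is thus at most $(40eM)^d$. This last bound is trivially true when $M<d$.

Write $[u]_\gamma$ for u clipped to $[-\gamma,\gamma]$. Consider at most $n^2$ functions $Q(x,y)$ that depend on a common parameter in $\mathbb R^d$. Suppose that, for each fixed $(x,y)$, each Q is a polynomial of degree at most 5 in this parameter. A *d-parameter class* is the set of functions

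$$F=-\log\sum_le^{Q_l}\qquad\text{or}\qquad F=\min_l\max_kQ_{lk}$$

obtained as the parameter varies. By continuity in the parameters, all suprema below reduce to countable ones.

**Lemma 5.3.** *Let $\gamma\ge\log n$. Let ψ be 1-Lipschitz, with $\psi(0)=0$ and $\psi(u)=\psi([u]_\gamma)$. Let $(\mathcal F_\alpha)$ be a countable family of $d_\alpha$-parameter classes, with weights satisfying $\sum_\alpha e^{-x_\alpha}\le1$. There is a random variable U, with $\mathbb Ee^U\le1$, such that for all α and all $g=\psi(F)$ with $F\in\mathcal F_\alpha$,*

$$P^\circ g\le P_n^\circ\Big(g+\frac{\delta g^2}\gamma\Big)+\frac{3\gamma}{\delta n}\big(Cd_\alpha\log n+x_\alpha+U\big).$$

*Proof.* Fix 2n points. At each of them, compare each Q with the multiples of $\gamma/n$ in $[-4\gamma,4\gamma]$. By Warren's bound, this splits the parameters into at most $n^{Cd_\alpha}$ cells.

Within a cell, $[F]_\gamma$ varies by at most $2\gamma/n$ at each point. For the min–max form, this holds because clipping commutes with minima and maxima. For the other form, if some $Q_l$ exceeds $4\gamma$, then $[F]_\gamma=-\gamma$ on the whole cell. Otherwise, two values S and S′ of $\sum_le^{Q_l}$ satisfy

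$$S\le e^{\gamma/n}S'+n^2e^{-4\gamma}\le e^{\gamma/n}S'+e^{-\gamma}/n.$$

So $\log(S\vee e^{-\gamma})$ varies by at most $\log(e^{\gamma/n}+1/n)\le2\gamma/n$.

We now symmetrize, as in [12]. Set $g=0$ outside $\mathcal Y_L$, put $c=\delta/\gamma$, and define

$$U=\sup_{\alpha,g}\Big\{\frac{cn}3\big(Pg-P_n(g+cg^2)\big)-Cd_\alpha\log n-x_\alpha\Big\}.$$

By Jensen's inequality, $\mathbb Ee^U$ can only increase if P is replaced by the empirical measure of an independent copy of the sample. Exchanging each observation with its copy, according to independent fair coins, does not change the joint law.

Condition on the 2n points, and replace each g by a representative of its cell. This changes the expression in braces by at most 1. For $u,v\in[-\gamma,\gamma]$,

$$\tfrac12e^{\frac c3(v-u-cu^2)}+\tfrac12e^{\frac c3(u-v-cv^2)}=e^{-c^2(u^2+v^2)/6}\cosh\Big(\frac c3(v-u)\big(1+\tfrac c2(u+v)\big)\Big)\le1,$$

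because the hyperbolic cosine is at most $\exp\big(c^2(1+\delta)^2(u^2+v^2)/9\big)$. Summing over the cells and over α gives $\mathbb Ee^U\le1$ when C is large enough. ∎

The next lemma shows that the regression matrices contribute little to values of the loss above ω. For $s\in S_m$, put

$$\zeta_s(x,y)=\max_l\big(|\langle\Theta_l\beta_lx,y\rangle|-3\omega\big)_+.$$

**Lemma 5.4.** *There is a random variable $U'$, with $\mathbb Ee^{U'}\le1$, such that for all m with $K_m\le n$ and all $s\in S_m$,*

$$P^\circ\zeta_s\le\frac2n,\qquad P_n^\circ\zeta_s\le\frac{CH_m+U'}n.$$

*Proof.* By (3), for fixed s and x,

$$\int_{\mathcal Y_L}(e^{\zeta_s}-1)\,s_0\,dy\le2K_me^{-2\omega}\le2/n.$$

This gives the first claim. It also gives $\mathbb E[\exp(nP_n^\circ\zeta_s)\mid X_1,\dots,X_n]\le e^2$.

Now fix the design. The coordinates of the vectors $\Theta_l\beta_lX_i$ are bounded by $B/\sqrt a$. They are polynomials of degree 2 in at most $D_m$ variables, namely the entries of the factors of the matrices $\Theta_l\beta_l$. Comparing these coordinates with a grid of step $1/(nL)$ splits $S_m$ into at most $e^{CD_m\lambda}$ cells.

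On $\mathcal Y_L$ we have $\|y\|_1\le q^{3/4}L^{1/4}\le L$. So $nP_n^\circ\zeta_s$ varies by at most 1 in each cell. Summing over cells and models, we see that

$$U'=\sup_{m,s}\{nP_n^\circ\zeta_s-CD_m\lambda-x_m\}$$

satisfies $\mathbb Ee^{U'}\le1$ for C large enough. Finally, $D_m\lambda+x_m\le CH_m$. ∎

### 5.4. Proof of Proposition 5.2

Throughout, pairs of models are regular and $y\in\mathcal Y_L$. We put

$$h_l=\log(\pi_l\Phi_l),\qquad h_k'=\log(\pi_k'\Phi_k'),\qquad\zeta=\zeta_s+\zeta_{t_m}.$$

**Step 1: decomposition into layers.** Let $\gamma_j=2^j\cdot16\delta^{-1}\log n$. Let I be the least integer $I\ge0$ with $\gamma_I\ge C_1L$. Then $I\le C\lambda$ and $\sum_{j\le I}\gamma_j\le CL$. Define

$$\psi_0(u)=[u]_{\gamma_0},\qquad\psi_j(u)=[u]_{\gamma_j}-[u]_{\gamma_{j-1}}\quad(j\ge1),\qquad\Psi=\sum_{j=1}^I\psi_j.$$

These functions are odd, nondecreasing and 1-Lipschitz. By (6), $f=\psi_0(f)+\Psi(f)$.

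**Step 2: the central layer.** We have $f=-\log\sum_le^{h_l-\log t_m}$. Each $h_l$ is a polynomial of degree at most 5 in an intercept, in $\theta_l$, and in the factors of $\beta_l$. There are at most $2D_{m'}$ variables in total.

Apply Lemma 5.3 with $\alpha=(m,m')$ and weight $x_m+x_{m'}$. Since $\psi_0(f)^2/\gamma_0\le\chi(f)$ and $\gamma_0\le C(\omega\wedge\lambda)$, we get

$$P^\circ\psi_0(f)\le P_n^\circ\big[\psi_0(f)+\delta\chi(f)\big]+\frac Cn(H_m+H_{m'})+\frac{3\gamma_0U_0}{\delta n},\tag{11}$$

where $\mathbb Ee^{U_0}\le1$.

**Step 3: the margin.** Since the weights are at most one,

$$b_{lk}\le\log\Phi_{lk}-\tfrac12h_l-\tfrac12h_k'.$$

It follows that

$$h_k'-h_l+\epsilon b_{lk}\le(1-\epsilon/2)(h_k'-h_l)+\epsilon(\log\Phi_{lk}-h_l).$$

Take l maximizing $h_l$, so that $h_l\ge\log s-\log n$. Then, for every k, we have $h_k'-h_l\le f+\log n$ and $\log\Phi_{lk}-h_l\le\Gamma+2\log n$. Hence

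$$\min_l\max_k\,(h_k'-h_l+\epsilon b_{lk})\le f+\delta|f|+\epsilon\Gamma+3\log n.\tag{12}$$

In the other direction,

$$\min_l\max_k\,(h_k'-h_l)\ge f-\log n.\tag{13}$$

**Step 4: random projection.** Fix $1\le j\le I$ and put $\rho=\delta\gamma_j/16$, so that $\rho\ge\log n$. Call the layer *low* if $\rho<7\omega$, and *high* otherwise.

In a low layer, let $\mu_l=\beta_lx$ and $\mu_k'=\beta_k'x$. In a high layer, let $\mu_l=\mu_k'=0$. Define two vectors of $\mathbb R^{2q}$, the square being taken coordinatewise:

$$\xi_{lk}=\big(\theta_k'-\theta_l,\ \Theta_l(\mu_k'-\mu_l)\big),\qquad w_{lk}=\Big(-\tfrac12(y-\mu_k')^2,\ y-\tfrac12(\mu_l+\mu_k')\Big).$$

Put $c_{lk}=\log(\pi_k'/\pi_l)+\frac12\log(\det\Theta_k'/\det\Theta_l)$.

In a low layer, expanding the squares gives $h_k'-h_l=c_{lk}+\langle\xi_{lk},w_{lk}\rangle$. Setting the means to zero changes $h_k'-h_l$ by at most $6\omega+B^2+\zeta\le7\omega+\zeta$. So in every layer

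$$\big|c_{lk}+\langle\xi_{lk},w_{lk}\rangle-(h_k'-h_l)\big|\le\rho+\zeta.\tag{14}$$

By (7), and because $t_m\in S_m^\circ$ and $B^2\le L$, we also have

$$\|\xi_{lk}\|^2\le C_2b_{lk},\qquad\|w_{lk}\|^2\le C_2L.\tag{15}$$

Choose

$$\eta^2=\frac14\wedge\frac{\epsilon\rho}{C_2^2L},\qquad N=\lceil48\eta^{-2}\log n\rceil.$$

Then

$$\gamma_jN\le CL\bar K\lambda.\tag{16}$$

Let G be an $N\times2q$ matrix of independent centered Gaussian entries with variance $1/N$, independent of the data. Define

$$Q_{lk}=c_{lk}+\langle G\xi_{lk},Gw_{lk}\rangle+\frac\epsilon{2C_2}\|G\xi_{lk}\|^2+3\rho,\qquad F_j=\min_l\max_kQ_{lk}.$$

For a fixed vector v, the chi-square tail bound gives

$$\mathbb P\big(\big|\|Gv\|^2-\|v\|^2\big|>\eta\|v\|^2\big)\le2e^{-N\eta^2/8}.$$

Fix m, s and $(x,y)$. Apply this bound to $\xi_{lk}$, and to the sum and the difference of the normalized vectors $\xi_{lk}$ and $w_{lk}$. With probability at least $1-6n^{-4}\ge1-1/n$, we get for all l and k

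$$\tfrac12\|\xi_{lk}\|^2\le\|G\xi_{lk}\|^2\le\tfrac32\|\xi_{lk}\|^2$$

and

$$\big|\langle G\xi_{lk},Gw_{lk}\rangle-\langle\xi_{lk},w_{lk}\rangle\big|\le\eta\|\xi_{lk}\|\sqrt{C_2L}\le\frac\epsilon{4C_2}\|\xi_{lk}\|^2+\rho.$$

On this event, (14) and (15) give

$$h_k'-h_l+\rho-\zeta\le Q_{lk}\le h_k'-h_l+\epsilon b_{lk}+5\rho+\zeta.$$

By (12) and (13), we conclude that, with probability at least $1-1/n$ over G,

$$f-\zeta\le F_j\le f^*+\delta\gamma_j,\qquad\text{where }f^*=f+\delta|f|+\epsilon\Gamma+\zeta.\tag{17}$$

**Step 5: counting parameters.** Fix $G=(G_1,G_2)$, with blocks of size $N\times q$.

Consider first a low layer, and fix $(m,m')$. Recall that $t_m$ is deterministic, and denote the left factors of $\beta'_k$ by $u'_{k,i}$. Then $Q_{lk}$ is a polynomial of degree at most 4 in the following variables:

- the scalar $c_{lk}$;
- the vectors $G_1(\theta_k'-\theta_l)$, $G_2\Theta_lu'_{k,i}$, $G_2\Theta_lu_{l,i}$ and $G_2u_{l,i}$ of $\mathbb R^N$;
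- the entries of the vectors $v_{l,i}$ on their supports.

Treating these as free variables places $F_j$ in a class with at most $2N\bar K(R_m+R_{m'})+V_{m'}$ parameters. We give this class the weight $x_m+x_{m'}$.

In a high layer, the only variables are $c_{lk}$ and $G_1(\theta_k'-\theta_l)$. The class then depends on $(m,m')$ only through $(K_m,K_{m'})$. We index it by this pair and give it the weight $K_m+K_{m'}$. It has at most $2N\bar K(R_m+R_{m'})$ parameters.

In both cases, (10) and (16) show that $\gamma_j(d_\alpha\log n+x_\alpha)\le CE_j$, where

$$E_j=L\bar K^2\lambda^2(R_m+R_{m'})+\gamma_j\lambda(V_m+V_{m'})\,\mathbf 1\{j\text{ is low}\}.$$

The sum of the $\gamma_j$ over the low layers is at most $C\omega$, and $I\le C\lambda$. Hence

$$\sum_{j=1}^IE_j\le C(H_m+H_{m'}).\tag{18}$$

Put $\Omega(u)=u+\delta|u|$, and note that $g+\delta g^2/\gamma_j\le\Omega(g)$ when $|g|\le\gamma_j$. Apply Lemma 5.3 to $\psi_j(F_j)$ for each fixed G. Then average the resulting inequality over G, with the data, m and s held fixed. At each point, the failure of (17) costs at most $C\gamma_j/n$. We obtain

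$$P^\circ\psi_j(f-\zeta)\le P_n^\circ\,\Omega\big(\psi_j(f^*+\delta\gamma_j)\big)+\frac{CE_j}n+\frac{3\gamma_jU_j}{\delta n}.\tag{19}$$

Here $U_j$ is the average over G of the variable given by Lemma 5.3. It does not depend on $m$, $m'$ or s, and $\mathbb Ee^{U_j}\le1$ by Jensen's inequality.

**Step 6: summing the layers.** For $j\ge1$ and all u,

$$\psi_j(u+\delta\gamma_j)\le\psi_j(u+4\delta|u|).$$

This follows from monotonicity when $|u|\ge\gamma_j/4$, and both sides vanish otherwise. Also

$$f^*+4\delta|f^*|\le f^{**}:=f+6\delta|f|+2(\epsilon\Gamma+\zeta).$$

All the $\psi_j(f^{**})$ have the same sign, so

$$\sum_{j=1}^I\Omega\big(\psi_j(f^*+\delta\gamma_j)\big)\le\Omega\big(\Psi(f^{**})\big).$$

The function $\Omega\circ\Psi$ is 2-Lipschitz and vanishes on $[-2,2]$. Treating the cases $|f|\le1$ and $|f|>1$ separately gives

$$\Omega\big(\Psi(f^{**})\big)\le\Psi(f)+13\delta\chi(f)+4\epsilon\Gamma+4\zeta.$$

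For the left-hand sides of (19), we use $\Psi(f-\zeta)\ge\Psi(f)-\zeta$.

Add (11) to the inequalities (19), and use (18) and Lemma 5.4. This yields

$$P^\circ f\le P_n^\circ\big[f+14\delta\chi(f)+4\epsilon\Gamma\big]+\frac Cn(H_m+H_{m'})+\frac1n\Big(8U'+\sum_{j=0}^I\frac{3\gamma_j}\delta U_j\Big).$$

The coefficients in the last bracket sum to at most CL. Let $\bar U$ be the corresponding weighted average of $U'$ and the $U_j$. By convexity, $\mathbb Ee^{\bar U}\le1$. So $W=\bar U_+$ has the required tail. ∎

### 5.5. Proofs of Lemma 3.2 and of the corollaries

*Proof of Lemma 3.2.* The means of $\bar s$ have norm at most $B\sqrt A$. So the integral in (3) is at most

$$\exp\big(\tau+B^2\sqrt{A/a}+AB^2/(2a)\big),$$

which gives the value of ω.

For a standard Gaussian vector Z, the norm $\|Z\|_4$ is a 1-Lipschitz function of Z with mean at most $(3q)^{1/4}$. Gaussian concentration and the domination of $s_0$ give, for all $u\ge0$,

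$$\mathbb P\big(\|Y_i\|_4^4>C(q+M+u^2)\big)\le e^{\tau-u}.$$

Integrating this bound over $u\ge\tau+2\log n$ gives $PT\le CL/n^2$. ∎

*Proof of Corollary 3.3.* In the bounded models, $\|\beta_kx\|\le A_\sigma\sqrt{j_0}$. Hence $S^{\mathcal B}_{(K,J,\mathbf r)}\subset S_m^\circ$, where the kth type of m repeats J exactly $r_k$ times. For this m, we have $V_m\le j_0R_m$ and $qR_m\le D_{(K,J,\mathbf r)}$. When $K\le K_0$,

$$H_m\le C'K_0^2\lambda^5\big(q+(j_0+\tau+\log n)^2\big)R_m.$$

It remains to take expectations in (5), using $\mathbb E\Delta\le CL/n$. ∎

*Proof of Corollary 3.4.* Fix x, and write $s_0=\sum_k\pi_k\Phi_k$. Since $s_0\ge\pi_k\Phi_k$,

$$\int s_0\log\frac{s_0}{\hat s}\ge\sum_k\pi_k\int\Phi_k\log\frac{\Phi_k}{\hat s}-\log K_m.$$

Let $b_{lk}$ be the quantity of Lemma 5.1 for $\hat\Phi_l$ and $\Phi_k$. By Jensen's inequality,

$$\int\Phi_k\log\frac{\Phi_k}{\hat s}\ge-2\log\int\sqrt{\Phi_k\hat s}\ge-2\log\sum_l\sqrt{\hat\pi_l}\,e^{-b_{lk}}\ge2\min_lb_{lk}-\log\hat K.$$

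Since $L\ge n$ and $\kappa\ge4$, every model $m'$ satisfies $\log K_{m'}\le\mathrm{pen}(m')/4$. Average over x, and apply (5) and (7). ∎

### 5.6. Proofs of the lower bounds

*Proof of Proposition 4.1.* (i) Let each basis vector $e_1,\dots,e_r$ appear $n/r$ times in the design. Draw the entries of the first r columns of β independently and uniformly in $\{-d,d\}$, with $d=\sqrt{r/n}\le1$. Set the other columns to zero. These regressions are admissible.

The Bayes estimator for the loss KL is the posterior predictive density. It is a product over the q coordinates. So the Bayes risk is q times the Bayes risk for estimating $N(\pm d,1)$ from $n/r$ observations.

In this problem, the two laws of the sample are at total variation distance less than 0.7. By Pinsker's inequality, every density g satisfies

$$KL(N(d,1),g)+KL(N(-d,1),g)\ge TV\big(N(d,1),N(-d,1)\big)^2\ge c'd^2.$$

The Bayes risk is therefore at least $0.15\,c'qd^2$.

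(ii) Let the $X_i$ be i.i.d., equal to each of $e_1,\dots,e_p$ with probability $1/n$, and to 0 otherwise. Take $\beta=uv^t$, where $u=(1,\dots,1)^t/\sqrt q$ and the $v_j$ are independent and uniform on $[-B,B]$.

With probability at least 1/4, a given $e_j$ is absent from the sample. In that case $v_j$ is independent of the data. Project the responses on u, and let $z_l$ be the projected means of $\tilde s$ at $e_j$. The divergence at $e_j$ is at least

$$\tfrac12\,\mathbb E_Z\min_l(v_j+Z-z_l)^2-\tfrac12,\qquad Z\sim N(0,1).$$

The density of $v_j+Z$ is at most $1/(2B)$. So with probability at least 1/2, this variable is at distance at least $B/(2K_1)$ from all the $z_l$. The average divergence at $e_j$ is thus at least

$$\frac{B^2}{16K_1^2}-\frac12\ge\frac{B^2}{32K_1^2}.$$

Multiplying by $p/(4n)$ gives the claim. ∎

*Proof of Proposition 4.2.* Let Q be the uniform law on the centered disc of radius 3. By compactness, $-Q\log s$ has a minimizer $s_1$ in $\mathcal S$.

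This minimizer is not $N(0,I_2)$. Indeed, the equal mixture of the two laws $N(\pm\mu e_1,I_2)$ improves on it by

$$Q\big[\log\cosh(\mu y_1)-\mu^2/2\big]=\tfrac58\mu^2+O(\mu^4).$$

Finite Gaussian mixtures are identifiable, so some rotation $s_2$ of $s_1$ differs from $s_1$. It is also a minimizer. The function $h=\log(s_1/s_2)$ is bounded on the disc and satisfies $Qh=0$. It is analytic and not identically zero, so $Qh^2>0$.

Let $Q_\pm=(1\pm dh)Q$, with $d=c_0/\sqrt n$. For $c_0$ small, these are probability laws, and their n-fold products are at total variation distance at most 1/2. They satisfy the domination condition, because all elements of $\mathcal S$ are uniformly bounded below on the disc.

For any $s\in\mathcal S$, the excess risks under $Q_+$ and $Q_-$ are nonnegative. Their sum is at least

$$Q_+\log\frac{s_1}s+Q_-\log\frac{s_2}s=2Q\log\frac{s_1}s+d\,Qh^2\ge d\,Qh^2.$$

So one of the two expected excess risks is at least $d\,Qh^2/4$. ∎
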